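# On the nondegeneracy of multi-row cuts at a random vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zambelli proved that, for rational data, every minimal inequality of the continuous multi-row relaxation comes from a maximal lattice-free convex set with the vertex $f$ in its interior. This fails when the lattice is replaced by an arbitrary closed set $S$, and even for the lattice $f$ may have to lie exponentially close to the boundary. We show that both phenomena are exceptional, provided that the $k$ columns span the space and the cuts have nonnegative coefficients. For every closed $S$ and almost every $f$, every facet-defining cut comes from a maximal $S$-free set with $f$ in its interior. Moreover, if $f$ and the point to be separated are randomly perturbed, then with probability $1-\eta$ the optimal cut comes from a set in which $f$ has inverse polynomial relative depth, once any coefficient below $\varepsilon$ times the average is raised to that level. For the lattice, with $f$ uniform in the unit cube and a uniformly random direction of separation, the inverse depth is $O(k^2\ln^3(4k/\eta)/(\varepsilon\eta))$, whatever the entries of the tableau.

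&nbsp;

Since the work of Andersen et al. [1] and of Borozan and Cornuéjols [5], cuts from several rows of a simplex tableau have been studied through convex sets with no feasible point in their interior. This approach is useful to the extent that the important cuts come from sets that contain the current vertex well inside. Otherwise the function that produces the cut takes infinite or huge values, and a tiny error in the tableau can make the cut badly invalid.

We work with the model of Conforti et al. [7],

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in S,\qquad s\in\mathbb R^k_+. \tag{1}$$

Here $S\subseteq\mathbb R^q$ is closed, and $f$ and the matrix $R=(r^1,\dots,r^k)$ are real. Unless stated otherwise, *$R$ has rank $q$*. We write $\mathbf 1$ for the all-ones vector, $|v|$ for the $\ell_1$ norm of $v$, and $\bar r=R\mathbf 1$. Let $X_f$ be the set of vectors $s$ feasible in (1), and let $P_f$ be the closure of $\operatorname{conv}(X_f)+\mathbb R^k_+$. For $S=\mathbb Z^q$ and rational data, $P_f$ is the polyhedron studied in [1, 5, 17]. A *cut* is a vector $\alpha\ge0$ such that $\alpha^\top s\ge1$ on $P_f$. It is *facet-defining* if equality holds on a subset of $P_f$ of dimension $k-1$.

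A *valid function* is a sublinear $\psi:\mathbb R^q\to[0,+\infty]$ with $\psi(x-f)\ge1$ for all $x\in S$. We call a cut $\alpha$ *nondegenerate* if some finite valid function satisfies $\psi(r^j)\le\alpha_j$ for all $j$, and *degenerate* otherwise. A closed convex set is *$S$-free* if its interior misses $S$. The finite valid functions are the gauges, centered at $f$, of the $S$-free sets with $f$ in the interior. Each such set lies in a maximal one, whose gauge is no larger [7].

Zambelli [17] showed that no cut is degenerate when $S=\mathbb Z^q$ and the data are rational. Conforti et al. [7] found sets $S$ for which finite functions do not generate all valid inequalities. Cornuéjols, Wolsey and Yıldız [8] proved that they do if $S\subseteq f+\operatorname{cone}(R)$, and further conditions appear in Kılınç-Karzan and Steffy [12] and Kılınç-Karzan and Yang [13]; see also [2, Remark 2.1]. For the lattice, Basu et al. [3] showed that continuous functions describe corner polyhedra even when the data are irrational. Our results assume nothing about $S$ beyond closedness.

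We also bound how deep inside the set $f$ can be placed. A single number controls this, namely $\psi(-\bar r)$. Suppose that $\sum_j\psi(r^j)\le2|\alpha|$ and $\psi(-\bar r)\le M|\alpha|$. Writing $Rv=R(v+\mathbf 1)-\bar r$, we see that the set with gauge $\psi$ contains

$$f+\frac{1}{(M+4)|\alpha|}\,R\,[-1,1]^k. \tag{2}$$

Since $1/|\alpha|$ is the scale of the cut itself, $1/M$ measures the relative depth of $f$.

In the worst case this depth is exponentially small, even in the setting of [17]. Take $S=\mathbb Z^2$, $f=(\frac12,\frac12)$, $r^1=(1,1+\delta)$ and $r^2=(-1,1+\delta)$, with $\delta=2^{-n}$. The inequality $x_2\ge2$ defines a facet, with $\alpha_1=\alpha_2=2(1+\delta)/3$. Since $(1,1)=f+\frac12r^1-\frac{\delta}{4(1+\delta)}\bar r$, every valid function that generates this facet has $\psi(-\bar r)\ge(2^{n+1}-1)|\alpha|$.

Suppose that $f\notin S$ and $X_f\ne\emptyset$. The separation problem for a point $d>0$ asks for a cut minimizing $\alpha^\top d$. The optimal value is $\gamma(d)=1/\min\{\rho\mid\rho d\in P_f\}$. The function $\gamma$ is concave, nondecreasing and positively homogeneous. It is differentiable exactly where the minimizer is unique, which is almost everywhere, and its gradient is then that minimizer [14, §23, §25]. We call this minimizer the *optimal cut* and denote it by $\alpha(f,d)$. It is a minimal cut, and it is facet-defining whenever $P_f$ is a polyhedron.

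**Theorem 1** *Let $S$ be closed and let $R$ have rank $q$. Suppose that $X_{f^0}$ contains a point of $[0,b]^k$. Let $s^*\in[0,H]^k$, $\sigma>0$ and $\varepsilon,\eta\in(0,1)$, and put*

$$L=\ln\frac{4k}{\eta},\qquad M=36\Big(1+\frac b\sigma\Big)\frac{k^2L(H+L)^2}{\varepsilon\eta}.$$

*Let $f=f^0-t\bar r$ and $d=s^*+\xi$, where $t$ is uniform in $[0,\sigma]$, the $\xi_j$ are exponential with mean $1$, and all are independent. With probability at least $1-\eta$, either $f\in S$, or $\alpha=\alpha(f,d)$ is defined and some maximal $S$-free set with $f$ in its interior has a gauge $\psi$ such that*

$$\psi(r^j)\le\max\{\alpha_j,\ \varepsilon|\alpha|/k\}\quad(j=1,\dots,k),\qquad\psi(-\bar r)\le M|\alpha|. \tag{3}$$

The set in the theorem contains (2). If no coefficient of $\alpha$ is below $\varepsilon$ times the average, then minimality gives $\psi(r^j)=\alpha_j$ for all $j$, so the cut is generated exactly. Only the direction of $d$ matters, so $1/H$ is the relative size of the perturbation of $s^*$. For $H=0$ the direction is uniform on the standard simplex, which is a form of the shooting experiment of Gomory, Johnson and Evans [11].

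For the lattice with $f$ uniform, a distribution also used in [4], the bound does not depend on the entries of $R$.

**Corollary 2** *Let $S=\mathbb Z^q$, or more generally let $S$ be nonempty and closed with $S+\mathbb Z^q=S$. Let $R$ have rank $q$, and let $f$ be uniform in $[0,1]^q$ and independent of $d$. Then the conclusion of Theorem 1 holds with $M=72\,k^2L(H+L)^2/(\varepsilon\eta)$.*

If we ask only for nondegeneracy, no coefficient has to be raised, and all facets are covered at once.

**Theorem 3** *Let $S$ be closed and let $R$ have rank $q$. For almost every $f\notin S$ with $X_f\neq\emptyset$, the cut $\alpha(f,d)$ is nondegenerate for almost every $d>0$. For each such $f$, every facet-defining cut of $P_f$ is the cut given by the gauge of a maximal $S$-free set with $f$ in its interior.*

For one objective fixed in advance, related facts are known. Clarke [6] proved calmness of the optimal value for almost all perturbations of the constraints, and Röglin and Vöcking [15] proved smoothed bounds on the conditioning of integer programs. For semialgebraic data, generic Lipschitz behavior of the feasible set follows from Daniilidis and Pang [9]. In our setting $S$ is arbitrary and the objective $\alpha$ itself depends on $f$. It ranges over exponentially many vectors, or over a continuum, so a union bound does not help.

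We get around this by transporting the directions whose optimal cut is unstable to directions along which the boundary of $P_f$ moves fast. The transport map is suggested by the monotonicity of surface area measure under Minkowski addition [16]. Two standard lemmas come first. The first uses the value function from Zambelli's proof, with one more column.

**Lemma 4** *Let $\beta\in\mathbb R^k_+$ and $m\ge0$. There is a finite valid function with $\psi(r^j)\le\beta_j$ for all $j$ and $\psi(-\bar r)\le m$ if and only if*

$$\beta^\top s+m\tau\ge1\qquad\text{for all }\tau\ge0\text{ and }s\in X_{f-\tau\bar r}. \tag{4}$$

*Proof.* If $\psi$ exists and $s\in X_{f-\tau\bar r}$, then $1\le\psi(Rs-\tau\bar r)\le\beta^\top s+m\tau$. Conversely, $r^1,\dots,r^k,-\bar r$ generate $\mathbb R^q$ as a cone, because $R$ has rank $q$. Hence

$$\psi(r)=\min\{\beta^\top s+m\tau\mid Rs-\tau\bar r=r,\ s\ge0,\ \tau\ge0\}$$

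is finite. It is nonnegative and sublinear, it satisfies the required bounds, and it is valid by (4). $\square$

The second is a form of Riesz's rising sun lemma.

**Lemma 5** *Let $\ell,\nu>0$, and let $\rho:[0,\infty)\to[0,\infty)$ satisfy $\rho(t+\tau)\le\rho(t)+\ell\tau$ for all $t,\tau\ge0$. Let $T$ be the set of $t\in[0,\sigma]$ such that $\rho(t+\tau)<\rho(t)-\nu\tau$ for some $\tau>0$. Then $T$ has measure at most $(\rho(0)+\ell\sigma)/\nu$.*

*Proof.* Let $\omega(t)=\inf_{\tau\ge0}(\rho(t+\tau)+\nu\tau)$. Then $-\nu\tau\le\omega(t+\tau)-\omega(t)\le\ell\tau$, so $\omega$ is Lipschitz. Also $0\le\omega\le\rho$, and $T=\{t\in[0,\sigma]\mid\omega(t)<\rho(t)\}$.

Let $t\in T$ with $t>0$. If $\delta>0$ is small, every $u\in[t-\delta,t]$ satisfies $\rho(u)\ge\rho(t)-\ell\delta>\omega(t)+\nu\delta$. Therefore $\omega(t-\delta)=\omega(t)+\nu\delta$. Thus $\omega'=-\nu$ almost everywhere on $T$, and integration gives $0\le\omega(\sigma)\le\rho(0)+\ell\sigma-\nu\operatorname{meas}(T)$. $\square$

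The main step concerns only a moving family of convex sets. Cuts, optimal cuts and $\gamma$ are defined for these sets as they were for $P_f$.

**Lemma 6** *Let $D_t$, $t\ge0$, be closed convex subsets of $\mathbb R^k_+$ such that*

$$D_t+\mathbb R^k_+=D_t,\qquad D_t+\tau\mathbf 1\subseteq D_{t+\tau}\quad(\tau\ge0),\qquad b\mathbf 1\in D_0. \tag{5}$$

*Let $t$, $d$ and $M$ be as in Theorem 1. Call $(t,d)$ bad if $0\notin D_t$, the optimal cut $\alpha$ of $D_t$ for $d$ is defined, and there are $\tau>0$ and $s\in D_{t+\tau}$ with*

$$\sum_{j=1}^k\max\{\alpha_j,\ \varepsilon|\alpha|/k\}\,s_j+M|\alpha|\tau<1. \tag{6}$$

*Then $(t,d)$ is bad with probability at most $\eta$.*

*Proof.* Put

$$N=H+L,\qquad\lambda=\frac{\varepsilon}{kN},\qquad\kappa=\frac{\lambda M-1}{1+\lambda},\qquad K=\Big(1+\frac b\sigma\Big)\frac{kNL}{\eta}.$$

Since $N\ge L\ge\ln4$, we have $\lambda\le1$, $K\ge1$ and $(N+1)(L+1)\le3NL$. Moreover $\lambda M=36K$, so $\kappa\ge17K$.

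Let $\mu$ be the law of $d$. Its density is $e^{-|z-s^*|}$ on $\{z\ge s^*\}$. Let $a=\eta/(4k)$, $Q=s^*+[a,L]^k$ and $Q'=s^*+[a,L+1]^k$. Then

$$\mu(Q)\ge1-ka-ke^{-L}=1-\eta/2. \tag{7}$$

For $z>0$ let $\rho_t(z)=\min\{\rho\ge0\mid\rho z\in D_t\}$. By (5),

$$\rho_{t+\tau}(z)\le\rho_t(z)+\frac{\tau}{\min_jz_j},\qquad\rho_0(z)\le\frac{b}{\min_jz_j}. \tag{8}$$

The directions along which the boundary is about to move fast form the set

$$E_t=\Big\{z\in Q'\ \Big|\ \rho_{t+\tau}(z)<\rho_t(z)-\frac{\kappa\tau}{N+1}\ \text{ for some }\tau>0\Big\}.$$

The events that we consider are Borel. Indeed, $\rho_t(z)$ is continuous in $z$ and, by (8), Borel in $t$. So it is jointly Borel, and so is the optimal cut, which is the gradient of $1/\rho_t$. By (8), rational $\tau$ suffice in the definition of $E_t$. In (6) we may replace $(\tau,s)$ by $(\tau+\delta,s+\delta\mathbf 1)$ for small $\delta>0$. So it suffices to consider rational $t+\tau$, and $s$ in a countable dense subset of $D_{t+\tau}$.

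We claim that, for every $t$,

$$\mu\{d\in Q\mid(t,d)\text{ is bad}\}\le e\,\mu(E_t). \tag{9}$$

Fix $t$ with $0\notin D_t$. Let $\gamma=1/\rho_t$ and $g=\gamma(\mathbf 1)$, and write $\alpha(d)=\nabla\gamma(d)$ where this gradient exists. Define

$$W=\{s+M\tau\mathbf 1\mid\tau>0,\ s\in D_{t+\tau}\}\cap\{w\mid|w|\le k/(\varepsilon g)\}.$$

Suppose that (6) holds, and let $w=s+M\tau\mathbf 1$. Both $\alpha^\top w$ and $\varepsilon|\alpha||w|/k$ are at most the left-hand side of (6). Since $|\alpha|=\alpha^\top\mathbf 1\ge g$, we get $w\in W$ and $\alpha^\top w<1$.

We may therefore assume $W\neq\emptyset$. Choose a dense sequence $w^1,w^2,\dots$ in $W$. Let $A_n$ be the set of $d\in Q$ such that $\alpha(d)$ exists and $\min_{i\le n}\alpha(d)^\top w^i<1$. The sets $A_n$ increase, and their union contains every bad $d\in Q$. So it suffices to show $\mu(A_n)\le e\,\mu(E_t)$.

For $d\in A_n$, let $w(d)$ be the first of $w^1,\dots,w^n$ that minimizes $\alpha(d)^\top w^i$, and set

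$$\Phi(d)=d+\lambda\gamma(d)\,w(d).$$

Since $d\le N\mathbf 1$, we have $\gamma(d)\le Ng$. Hence

$$\Phi(d)\ge d,\qquad|\Phi(d)-d|\le\lambda Ng\,\frac{k}{\varepsilon g}=1. \tag{10}$$

In particular $\Phi(d)\in Q'$.

*The map $\Phi$ is injective.* Suppose that $\Phi(d)=\Phi(d')$, and let $\alpha=\alpha(d)$. We have $\alpha^\top d'\ge\gamma(d')$ because $\alpha$ is a cut, and $\alpha^\top w(d')\ge\alpha^\top w(d)\ge0$ by the choice of $w(d)$. Therefore

$$\gamma(d)\big(1+\lambda\alpha^\top w(d)\big)=\alpha^\top\Phi(d)=\alpha^\top\Phi(d')\ge\gamma(d')\big(1+\lambda\alpha^\top w(d)\big).$$

So $\gamma(d)\ge\gamma(d')$, and by symmetry the two are equal. Equality in the display now forces $\alpha^\top d'=\gamma(d')$. The optimal cut for $d'$ is unique, so $\alpha(d')=\alpha$. Then $w(d')=w(d)$, and $d'=d$.

*The map $\Phi$ shrinks $\mu$ by at most a factor $e$.* On the Borel subset of $A_n$ where $w(d)=w^i$, it agrees with $d\mapsto d+\lambda\gamma(d)w^i$. This map is Lipschitz on $Q$, and its Jacobian determinant is

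$$\det\big(I+\lambda w^i\alpha(d)^\top\big)=1+\lambda\alpha(d)^\top w^i\ge1.$$

By (10), the density of $\mu$ at $\Phi(d)$ is at least $1/e$ times its density at $d$. Apply the change of variables formula for injective Lipschitz maps [10, §3.3] to each of these finitely many subsets. Their images are disjoint, so $\mu(\Phi(A_n))\ge\mu(A_n)/e$.

*The image of $\Phi$ lies in $E_t$.* Let $z=\Phi(d)$, $\alpha=\alpha(d)$ and $w=w(d)=s+M\tau\mathbf 1$, with $\tau>0$ and $s\in D_{t+\tau}$. The point $p=d/\gamma(d)$ belongs to $D_t$, and $\alpha^\top p=1$. With $\theta=1/((1+\lambda)\gamma(d))$ we have

$$\theta z=\frac{p+\lambda w}{1+\lambda}.$$

As $\alpha^\top w<1$, this point violates the cut $\alpha$, so $\rho_t(z)>\theta$. On the other hand,

$$\theta z-\kappa\tau\mathbf 1=\frac{(p+\tau\mathbf 1)+\lambda s}{1+\lambda}\in D_{t+\tau},$$

by (5) and convexity. Since $z\le(N+1)\mathbf 1$, the point $\big(\theta-\frac{\kappa\tau}{N+1}\big)z$ is componentwise at least as large, and so it also lies in $D_{t+\tau}$. Thus $z\in E_t$. This completes the proof of (9).

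Now fix $z\in Q'$ instead of $t$. By (8) and Lemma 5 with $\nu=\kappa/(N+1)$,

$$\Pr_t\,[z\in E_t]\le\Big(1+\frac b\sigma\Big)\frac{N+1}{\kappa\,\min_jz_j}.$$

Under $\mu$, the variable $\min_j(z_j-s^*_j)$ is exponential with rate $k$. Since $s^*\ge0$,

$$\int_{Q'}\frac{d\mu(z)}{\min_jz_j}\le\int_a^\infty\frac{ke^{-ku}}{u}\,du\le k\Big(\ln\frac1{ka}+1\Big)\le k(L+1).$$

By (7), (9) and Fubini's theorem, the probability that $(t,d)$ is bad is at most

$$\frac\eta2+e\Big(1+\frac b\sigma\Big)\frac{k(N+1)(L+1)}{\kappa}\le\frac\eta2+\frac{3e}{17}\,\eta<\eta.\qquad\square$$

*Proof of Theorem 1.* If $s\in X_f$, then $s+\tau\mathbf 1\in X_{f-\tau\bar r}$. Hence the sets $D_t=P_{f^0-t\bar r}$ satisfy (5). Since $S$ is closed, $0\notin D_t$ whenever $f^0-t\bar r\notin S$, and then the optimal cut is almost surely defined. If in addition $(t,d)$ is not bad, (4) holds for $\beta_j=\max\{\alpha_j,\varepsilon|\alpha|/k\}$ and $m=M|\alpha|$, the case $\tau=0$ being the validity of $\alpha$. Lemma 4 gives a finite valid function satisfying (3), and we enlarge its $S$-free set to a maximal one. Lemma 6 gives the probability bound. $\square$

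*Proof of Corollary 2.* Choose $b$ so large that $R[0,b]^k$ contains a translate of $[0,1]^q$. Then $X_{f^0}$ meets $[0,b]^k$ for every $f^0$. Apply Theorem 1 with $\sigma=b$, and average over $f^0$ uniform in $[0,1]^q$. The point $f^0-t\bar r$ is uniform modulo $\mathbb Z^q$, and the conclusion is unchanged when $f$ is translated by an integral vector. $\square$

*Proof of Theorem 3.* Let $\mathcal N$ be the set of pairs $(f,d)$ for which $\alpha(f,d)$ is defined and degenerate. We first check that $\mathcal N$ is Borel. Let $h(f,\alpha)=\inf\{\alpha^\top s\mid s\in X_f\}$. For $\alpha>0$ this is lower semicontinuous in $f$, as $S$ is closed. For $\alpha\ge0$ it is the infimum of $h(f,\beta)$ over rational $\beta>\alpha$. So $h$ is Borel. The optimal cut is Borel too, since $1/\gamma(d)$ is the supremum of $h(f,\beta)/\beta^\top d$ over rational $\beta>0$. Finally, in testing nondegeneracy by (4) it suffices to use integral $m$ and rational $\tau$.

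Fix $f^0$ with $X_{f^0}\ne\emptyset$, a nonempty $J\subseteq\{1,\dots,k\}$, $\sigma>0$ and $\varepsilon\in(0,1)$. Let $D_t$ be the closure of the projection of $P_{f^0-t\bar r}$ onto the coordinates in $J$. These sets satisfy (5) in $\mathbb R^J$ for some $b$. Their cuts are the cuts of $P_{f^0-t\bar r}$ that vanish outside $J$.

Consider $t\in[0,\sigma]$ and $d>0$ such that $\alpha=\alpha(f^0-t\bar r,d)$ is degenerate, has support $J$, and satisfies $\alpha_j\ge\varepsilon|\alpha|/|J|$ for $j\in J$. Then $\alpha_J$ is the optimal cut of $D_t$ for $d_J$. By Lemma 4, the pair $(t,d_J)$ is bad for every value of $M$. Lemma 6, applied with $s^*=0$ and $\eta\to0$, shows that these pairs $(t,d)$ form a null set.

Take the union over all $J$ and over countably many $\sigma$ and $\varepsilon$. It follows that $(f^0-t\bar r,d)\notin\mathcal N$ for almost all $t\ge0$ and $d>0$. For arbitrary $f$, the set of $t\in\mathbb R$ with $X_{f-t\bar r}\ne\emptyset$ is empty or an interval unbounded above, so it is a countable union of closed half-lines. Hence $\{(t,d)\mid(f-t\bar r,d)\in\mathcal N\}$ is null for every $f$. Integrating over $f$ shows that $\mathcal N$ is null, and Fubini's theorem gives the first assertion.

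Let $f$ satisfy that assertion, and let $\alpha$ define a facet of $P_f$. The positive multiples of the relative interior of the facet form a nonempty open set of vectors $d>0$, and $\alpha$ solves the separation problem for each of them. So $\alpha=\alpha(f,d)$ on a set of positive measure, and $\alpha$ is nondegenerate. The gauge of a corresponding maximal $S$-free set gives a cut at most $\alpha$, which equals $\alpha$ by minimality. $\square$

Lemma 6 makes no reference to the type of the variables, so the results extend to integer nonbasic variables.

**Corollary 7** *Add to (1) the constraints $s_j\in\mathbb Z$ for $j\in I$. Assume that the columns outside $I$ have rank $q$, and let $\bar r$ be their sum. Then Theorems 1 and 3 and Corollary 2 hold with the gauge replaced by a pair $(\psi,\pi)$, where $\psi$ is finite and sublinear, $\pi$ is subadditive and Lipschitz, $0\le\pi\le\psi$, and $\pi(x-f)\ge1$ for $x\in S$. The coefficient of $s_j$ is $\pi(r^j)$ for $j\in I$, and $\psi(r^j)$ otherwise.*

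*Proof.* Adding $\tau$ to the continuous coordinates maps $X_f$ into $X_{f-\tau\bar r}$, so (5) still holds. Given (4), let $\pi(r)$ be the infimum of $\beta^\top s+m\tau$ over all $s\ge0$ and $\tau\ge0$ with $Rs-\tau\bar r=r$ and $s_I$ integral. Let $\psi(r)$ be the same infimum with $s_I=0$. These functions have the stated properties and satisfy the bounds of Lemma 4. In particular $\pi$ is Lipschitz because $\pi(r)-\pi(r')\le\psi(r-r')$. Conversely, any such pair with these bounds implies (4), by subadditivity. With this in place of Lemma 4, the proofs are unchanged. $\square$

We close with examples that show the limits of these statements.

*The dependence on $\eta$ is optimal up to logarithmic factors.* Let $S=\mathbb Z$, $k=1$, $r^1=1$ and $f\in(0,1)$. The optimal cut is $\alpha=1/(1-f)$, and every valid function has $\psi(-1)\ge1/f$. So Corollary 2 needs $M\ge1/\eta-1$.

*Some dependence on $\varepsilon$ is necessary in Theorem 1.* Let $R$ be the $2\times2$ identity, $f^0=0$, $b=\sigma=1$, $H=0$ and

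$$S=\{(0,1)\}\cup\{(4^{n+1-i},-i/n)\mid0\le i\le n\}.$$

For $i/n<t<(i+1)/n$, the polyhedron $P_f$ has one bounded edge. Its cut $\alpha$ is optimal whenever $\frac12\le d_1/d_2\le5$, which has probability $\frac12$. It satisfies $\alpha_1\le4^{-(n+1-i)}$ and $|\alpha|\le2$. The point of index $i+1$ gives a pair $(\tau,s)$ in (4) with $\tau<1/n$ and $\alpha^\top s\le\frac12$. So generating $\alpha$ exactly requires $\psi(-\bar r)\ge n|\alpha|/4$. We have not determined whether $\varepsilon$ can be removed when $S=\mathbb Z^q$, nor the best power of $k$.

*The rank assumption is necessary in Theorem 3.* Let $S\subseteq\mathbb R^2$ be the graph of a typical Brownian path $B$ on $[0,1]$, let $k=1$ and $r^1=(0,1)$, and let $f$ lie below the graph. Nondegeneracy of the facet would give a constant $C$ with $B(f_1+\delta)\ge B(f_1)-C\delta$ for small $\delta>0$. This fails for almost every $f_1$.

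*Nonnegativity of the coefficients is necessary.* The following is a variant of [7, Example 6.1]. Let $S=\{(0,1),(0,2),(1,2)\}\cup(\mathbb Z\times\{-1\})$, let $R$ be the identity, and let $f\in(-\frac12,0)^2$. The inequality $x_2-x_1\ge1$ cuts off $f$ and defines a facet of $\operatorname{conv}(X_f)$ with $\alpha_1<0$. A finite sublinear $\psi$ with $\psi(r^1)<0$ has $\psi((n,-1)-f)<1$ for large $n$, so it is not valid.

*Facet-defining cuts cannot be replaced by minimal cuts in Theorem 3, even for compact $S$.* For $n\ge1$ put $a_n=2^{-4^n}$, $h_n=a_n^2/4$ and $\delta_n=2^{-n}h_n$, and define

$$\vartheta(u)=\sum_{n\ge1}a_n\big(\lfloor u/\delta_n\rfloor\bmod(2^n+1)\big)\in[0,1].$$

The $\delta_n$ are decreasing powers of $2$, and $\sum_{l>n}2^la_l\le a_n/4$. Therefore:

(i) if $\lfloor u/\delta_n\rfloor=\lfloor v/\delta_n\rfloor$, then $(\vartheta(u)-\vartheta(v))^2\le h_n/4$;

(ii) if $1\le\lfloor u/\delta_n\rfloor-\lfloor v/\delta_n\rfloor\le2^n$, then the two series first differ at an index at most $n$, so $(\vartheta(u)-\vartheta(v))^2\ge(3a_n/4)^2\ge h_n$.

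Write $p(y,u,h)=(y,\,(2-y)^2+u-h,\,u)$. Let $S$ consist of the surface $\{p(y,u,0)\mid y,u\in[0,1]\}$ and the points $p(\vartheta(u),u,h_n)$ with $n\ge1$ and $u\in\delta_n\mathbb Z\cap[0,1]$. This set is compact. Let $R$ be the $3\times3$ identity, let $f_1,f_2<0$, and let $v=f_3\in(0,1)$ not be a dyadic rational. The affine function

$$G(x)=2(2-\vartheta(v))\,x_1+x_2-4+\vartheta(v)^2-v$$

satisfies $G(f)<0$ and $G(p(y,u,h))=(y-\vartheta(v))^2+u-v-h$.

We have $G\ge0$ at every point of $S$ with $u\ge v$. The only case to check is $h=h_n$ with $0<u-v<h_n$, and there (ii) applies. So $G\ge0$ gives a cut $\alpha$ with $\alpha_3=0$. This cut is minimal, because it is tight at $p(\vartheta(v),v,0)$, where $s_1,s_2>0$.

Now take $u=\delta_n\lfloor v/\delta_n\rfloor$ and $x=p(\vartheta(u),u,h_n)$. By (i), $G(x)\le-3h_n/4$. The vector $s=x-f+\delta_n\mathbf 1$ belongs to $X_{f-\delta_n\bar r}$, and

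$$\alpha^\top s\le1-\frac{3h_n}{4|G(f)|}+\delta_n|\alpha|.$$

Since $h_n/\delta_n\to\infty$, condition (4) fails for every $m$. Thus a degenerate minimal cut exists for almost every $f$ in an open set, although by Theorem 3 it almost never defines a facet.
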